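# When Does One Oscillation Determine a Sparse Additive ODE? A Turn-Taking Criterion and a Fractal Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse additive ordinary differential equation (SA-ODE) models are often fitted to a single trajectory, so that their covariates lie on a curve. We ask when a periodic trajectory determines the regulation functions of three or more genes that each peak once per period. For real-analytic profiles satisfying a generic nondegeneracy condition, we prove a dichotomy. If the period can be shared out so that each gene attains all its levels within its own share, Lipschitz regulation functions are unique up to constants. Otherwise these genes can explain every smooth periodic profile, in more than one way. In the first case the trajectory defines a Cantor set of dimension $\delta\in(0,1)$, and uniqueness holds among $\alpha$-Hölder functions exactly when $\alpha>\delta$. With Gaussian noise and smoothness $\varrho\ge2$, the local minimax squared error is then of exact order $n^{-2(\varrho-\delta)/(2\varrho+3-\delta)}$.

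KEY WORDS: Concurvity; Gene regulatory networks; Groups of circle diffeomorphisms; Hausdorff dimension; Identifiability.

## 1. INTRODUCTION

Gene regulatory networks are often inferred from one time course. In circadian and cell-cycle studies, that time course is an oscillation in which a typical gene rises once and falls once. Wu, Lu, Xue, and Liang (2014) introduced the SA-ODE model

$$X_k'(t)=\mu_k+\sum_{j=1}^p f_{kj}(X_j(t)),\qquad k=1,\dots,p, \tag{1.1}$$

in which few components $f_{kj}$ are nonzero and the observations are

$$Y_k(t_i)=X_k(t_i)+\varepsilon_{ki},\qquad i=1,\dots,n. \tag{1.2}$$

All covariates in (1.1) are functions of one variable, time. A monotone gene can therefore explain any other gene, an extreme form of concurvity (Buja, Hastie, and Tibshirani 1989). A gene that rises and falls cannot, because it must act in the same way at both visits to a level. In this article, we ask when these constraints determine the network, and how accurately.

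Existing theory for (1.1) leaves this question open. Wu et al. (2014) rely on an eigenvalue bound of Huang, Horowitz, and Wei (2010), which was proved for covariates with a joint density. Chen, Shojaie, and Witten (2017) exclude concurvity by assumption. Single-trajectory identifiability has been studied for linear systems (Qiu et al. 2022), finite dictionaries (Gallo, Anselmi, and Lazzari 2026), and general vector fields, for which Shumaylov et al. (2025) emphasize the role of chaos. Nonparametric rates are available for a monotone scalar trajectory (Paul, Peng, and Burman 2016) and for trajectories that fill a domain (Schötz and Siebel 2024).

We consider three or more candidate regulators, each with one peak per period, and obtain three results:

(i) For nondegenerate analytic profiles, the components are identifiable if and only if the genes *take turns*, in a sense defined below.

(ii) When they do, identifiability has a critical Hölder exponent, equal to the dimension $\delta$ of a Cantor set of times.

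(iii) The same $\delta$ determines the local minimax rate. This rate is polynomially slower than the rate for estimating $X_k'$.

To our knowledge, neither the criterion nor the rate has appeared before.

Several of the tools are borrowed. Pairing the two times at which a coordinate takes the same value goes back to John (1941), and Tyler, Forger, and Kim (2022) used it to infer interactions in oscillators. Alternating chains of such pairs are classical in the theory of superpositions (Diliberto and Straus 1951; Kolmogorov 1957). Result (i) rests on a theorem of Deroin, Kleptsyn, and Navas (2018), cited below as DKN. Our construction of the turns adapts their ping-pong partitions; see also Alonso et al. (2019). We also use the transfer operator method of Lasota and Yorke (1973).

Section 2 derives an inversion formula and an estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

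## 2. TWIN TIMES AND AN INVERSION ESTIMATOR

### 2.1 Twin Times

Take the period to be 1 and write $\mathbb T=\mathbb R/\mathbb Z$. Fix a set $S$ of $q\ge3$ candidate regulators. A smooth profile $X_j$ on $\mathbb T$ is *one-peak* if it has exactly two critical points, both nondegenerate. Its level sets are then the pairs $\{t,\tau_jt\}$, where the *twin map* $\tau_j$ is a smooth orientation-reversing involution fixing the critical points. It is analytic if $X_j$ is.

A *word* is a string $w=j_1\cdots j_m$ of letters from $S$ with no two consecutive letters equal. Put $|w|=m$ and $\tau_w=\tau_{j_m}\circ\cdots\circ\tau_{j_1}$. These maps form a group $\Gamma$. Let $W_j$ be the set of words beginning with $j$, and $W_j^c$ the set of all other words, including the empty one.

**Definition.** The genes in $S$ *take turns* if there are pairwise disjoint closed sets $D_j\subset\mathbb T$, $j\in S$, with $X_j(D_j)=X_j(\mathbb T)$.

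In that case $\tau_j(\mathbb T\setminus D_j)\subset D_j$. Suppose that each $D_j$ is a finite union of arcs, and let $g=\mu+\sum_{i\in S}u_i$ with $u_i=f_i\circ X_i$. On $D_j$ we have $u_j=g-\mu-\sum_{i\ne j}u_i\circ\tau_i$, and each $\tau_i$ in this sum maps into $D_i$. Iterating gives, for $a,b$ in one component of $D_j$,

$$u_j(b)-u_j(a)=\sum_{w\in W_j^c}(-1)^{|w|}\{g(\tau_wb)-g(\tau_wa)\}, \tag{2.1}$$

provided that the remainder

$$(-1)^m\sum_{w\in W_j^c,\ |w|=m}\{u_{j_m}(\tau_wb)-u_{j_m}(\tau_wa)\} \tag{2.2}$$

tends to zero. We estimate the components of equation $k$ by applying (2.1) to an estimate of $g=X_k'$. Throughout, $t_i=i/n$.

### 2.2 Step I. Estimating the Twin Maps

Fit each gene by local polynomials, using the even-numbered observations. Among the trajectories in the parameter class of Section 3, choose one, $\hat X$, whose uniform distance to this fit is within $1/n$ of the infimum. For $t$ outside the interior of $D_i$, let $\hat\tau_it$ be the solution of $\hat X_i(s)=\hat X_i(t)$ near the twin of $t$ under the reference trajectory of that class.

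### 2.3 Step II. Estimating the Derivative

Let $K$ be a smooth kernel supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,\lceil\varrho\rceil$. Set

$$\hat g(t)=\sum_{i\text{ odd}}K_i(t)Y_k(t_i),\qquad K_i(t)=\frac{2}{nh^2}K'\Big(\frac{t-t_i}{h}\Big).$$

### 2.4 Step III. Inversion

Let $\hat L_{ab}(g)$ be the right side of (2.1) with $\hat\tau$ in place of $\tau$. Estimate $f_{kj}(\hat X_j(b))-f_{kj}(\hat X_j(a))$ by $\hat L_{ab}(\hat g)$.

The images of the components of $D_j$ cover the range of $\hat X_j$. Every level can therefore be reached from $\hat X_j(0)$ by such increments, using each component at most once. Their sum defines $\hat f_{kj}$, which we extend by constants outside that range.

## 3. THEORETICAL RESULTS

We use the following conditions on the genes in $S$.

**Assumption A.**

(A1) Each $X_j$ is real-analytic and one-peak.

(A2) If $w$ is a nonempty word of even length and $\tau_wt=t$, then $\tau_w'(t)\ne1$.

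**Assumption B.**

(B1) Each $X_j$ is $C^\infty$ and one-peak.

(B2) There are pairwise disjoint sets $D_j$, each a finite union of closed arcs, with $\tau_j(\mathbb T\setminus\operatorname{int}D_j)\subset\operatorname{int}D_j$.

(B3) There are $C$ and $\lambda<1$ such that $|\tau_w'(t)|\le C\lambda^{|w|}$ for $w\in W_j$ and $t\notin\operatorname{int}D_j$.

Condition (A2) is generic among analytic profiles, by Proposition 1 below. Assumption B is a quantitative form of taking turns and does not require analyticity.

Call $(f_j)_{j\in S}$ a *null decomposition* if $\sum_jf_j\circ X_j$ is constant. Call it *trivial* if each $f_j$ is constant on the range of $X_j$.

**Theorem 1.** Suppose that Assumption A holds.

(i) If the genes in $S$ take turns, then Assumption B holds and every Lipschitz null decomposition is trivial.

(ii) If they do not, every $g\in C^\infty(\mathbb T)$ equals $\sum_{j\in S}f_j\circ X_j$ for some $f_j\in C^\infty$. Moreover, a nontrivial $C^\infty$ null decomposition exists.

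**Theorem 2.** Suppose that Assumption B holds. Then $\Gamma$ has a unique minimal nonempty closed invariant set $\Lambda$. It is a Cantor set of Hausdorff dimension $\delta\in(0,1)$. For $0<\alpha\le1$, all $\alpha$-Hölder null decompositions are trivial if and only if $\alpha>\delta$.

**Corollary 1.** Let $X$ be a $C^\infty$ periodic solution of (1.1).

(i) Suppose that $4\le2d\le p$ and every set of $2d$ genes satisfies Assumption B. Then $X$ solves at most one system with Lipschitz components and at most $d$ regulators per gene, up to constants and values outside the observed ranges.

(ii) Suppose that some $S$ satisfies Assumption A and does not take turns. Then $X$ also solves a smooth system whose regulators all belong to $S$.

For the rate, let the errors in (1.2) be iid $N(0,\sigma^2)$, and fix $p$, a target gene $k$, and $\varrho\ge2$. Write $C^\varrho$ for the Hölder class, with a Lipschitz $(\varrho-1)$th derivative when $\varrho$ is an integer.

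Fix a reference system whose intercepts and $C^\varrho(\mathbb R)$ component norms are smaller than $L$, with $f_{kj}^0=0$ for $j\notin S$. Let $X^0$ be a solution of period 1 satisfying Assumption B, with the time origin outside $\bigcup_jD_j$. Let $\Theta_n$ consist of all systems (1.1), with solutions $X$ on $[0,1]$, such that

$$|\mu_l|\le L,\quad \|f_{lj}\|_{C^\varrho}\le L\ \text{ for all }l,j,\qquad f_{kj}=0\ \text{ for }j\notin S,\qquad \|X-X^0\|_{C^1}\le\frac1{\log n}.$$

These solutions need not be periodic. The gene $k$ may or may not belong to $S$.

**Theorem 3.** Let $\delta$ be the dimension associated with $X^0$ and $S$. For every $j\in S$, as $n\to\infty$,

$$\inf_{\hat f}\sup_{\Theta_n}E\inf_{c\in\mathbb R}\int_{X_j([0,1])}\{\hat f(x)-f_{kj}(x)-c\}^2dx\ \asymp\ r_n^2,\qquad r_n=n^{-\frac{\varrho-\delta}{2\varrho+3-\delta}}.$$

The estimator of Section 2 attains this order with $h=n^{-1/(2\varrho+3-\delta)}$.

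*Remark 1.* Formally setting $\delta=0$ gives $n^{-\varrho/(2\varrho+3)}$, the rate for estimating $X_k'$. Since $\delta>0$, the true rate is always slower. The lower bound applies even if $S$ is known to be the true regulator set. Its proof also shows that, when $f_{kj}^0=0$, an edge of size $cr_n$ cannot be detected consistently for small $c$.

The last two results show that (A2) is typical and that identifiable sparse networks exist.

**Proposition 1.** Let (A1) hold, and replace $X_j(t)$ by $X_j(t+b_j(t))$. Here $b_j$ is real and periodic, is bounded and holomorphic on a fixed complex strip, and satisfies $\max_{\mathbb T}|b_j'|<1$. Then (A2) holds for a residual set of $(b_j)$ in the supremum norm on the strip.

**Proposition 2.** Let profiles $X_1^*,\dots,X_p^*$ satisfy Assumption B with $S=\{1,\dots,p\}$. For each $k$, choose any three genes $S_k$. Then there are smooth systems (1.1), with $f_{kj}=0$ for $j\notin S_k$, having periodic solutions that satisfy Assumption B and are arbitrarily $C^1$-close to $X^*$.

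## 4. EXAMPLES

*Example 1: A sharp transition.* For $0<a<1$, let

$$X_j(t)=\frac{\sin2\pi(t-j/3)}{1-a\cos2\pi(t-j/3)},\qquad j=1,2,3.$$

Gene $j$ rises where $\cos2\pi(t-j/3)>a$. Its twin map is the hyperbolic reflection fixing the ends of that arc, and $|\tau_j'|<1$ outside the closed arc.

If $a>1/2$, the three closed arcs are disjoint, and Assumption B holds with slightly larger arcs as the $D_j$. As $a$ decreases from 1 to $1/2$, $\delta$ runs continuously from 0 to 1 (McMullen 1998). Proposition 2 turns small perturbations of these profiles into solutions of identifiable systems.

For each nonempty even word, the squared normalized trace of $\tau_w$ is a rational function of $a$. It differs from 4 when $a>1/2$, because Assumption B implies (A2) by Lemma A.2. Hence (A2) holds for all but countably many $a$. For such $a<1/2$, the reflection axes cross, so $\tau_1\tau_2$ is conjugate to an irrational rotation. All orbits are then dense, and case (ii) of Theorem 1 applies.

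*Example 2: Nearly sinusoidal genes.* Let $\kappa_j=\max|\tau_j'|$, the largest ratio of the two speeds at which gene $j$ passes a level. Taking turns requires $1-|D_j|\le\kappa_j|D_j|$ and $\sum_j|D_j|<1$. It is therefore impossible when

$$\sum_{j\in S}\frac1{1+\kappa_j}\ge1.$$

In particular, under Assumption A, three genes with $\kappa_j\le2$ can explain every smooth periodic profile.

Perturb six sinusoids slightly, using Proposition 1. The resulting curve solves one smooth SA-ODE regulated only by genes 1–3, and another regulated only by genes 4–6. The two systems generate the same data. Selection consistency, as stated in Theorem 3 of Wu et al. (2014), thus needs an additional hypothesis on the trajectory, even when no gene is monotone.

## 5. CONCLUDING REMARKS

A single closed curve can determine a nonparametric additive network. For generic analytic one-peak profiles, it determines the components of a set of three or more genes precisely when they take turns. This is a demanding condition, and nearly sinusoidal rhythms fail it.

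The dichotomy does not cover profiles violating (A2), or genes with several peaks. Theorem 3 is local and keeps $p$ fixed. Its estimator uses the reference trajectory, including $D_j$ and $\delta$, and we have not studied data-driven tuning.

## APPENDIX: PROOFS

Constants $c,C$ may change from line to line. The *distortion* of a map on an arc is the oscillation of the logarithm of its absolute derivative. We use the following published facts.

(F1) A smooth $\tau_j$-invariant function is a smooth function of $X_j$. This is Whitney's (1943) theorem on even functions, in a Morse coordinate.

(F2) The distortion of $\tau_w$ on an arc is at most $C$ times the total length of its intermediate images. If the intermediate absolute derivatives at $t$ sum to at most $M$, the distortion is bounded on a ball about $t$ of radius $c/M$ (DKN, Propositions 2.2 and 2.4).

(F3) A group of circle homeomorphisms without finite orbits either has all orbits dense or has a unique minimal set, which is a Cantor set contained in every orbit closure (Navas 2011, Section 2.1).

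(F4) Let $G$ be a finitely generated free group of orientation-preserving analytic circle diffeomorphisms, of rank at least 2, without finite orbits. If $t$ is in its minimal set and $\gamma'(t)\le1$ for all $\gamma\in G$, then a nonidentity element fixes $t$ (DKN, Main Theorem and Remark 1.10). If all orbits are dense, the action is Lebesgue ergodic (DKN, Corollary 1.15).

(F5) Let $T$ be a smooth, open, transitive expanding map of a compact set $\Lambda\subset\mathbb T$ of Hausdorff dimension $\delta$. There is a measure on $\Lambda$ giving mass $\asymp r^\delta$ to balls of radius $r\le1$ centered in $\Lambda$. There is also a continuous $\phi>0$ on $\Lambda$ with $\sum_{Ts=t}|T'(s)|^{-\delta}\phi(s)=\phi(t)$ (Przytycki and Urbański 2010, Chapters 5 and 9).

Under (A2), distinct words give distinct maps, and the even words form a free group $G$ of rank $q-1$. The derivative at a point is injective on its stabilizer in $G$. That stabilizer is therefore abelian, and so trivial or infinite cyclic. In particular there is no finite orbit, and (F3) applies. A Cantor minimal set $\Lambda$ of $G$ is $\Gamma$-invariant by uniqueness. We call the components of its complement *gaps*.

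Put

$$P_j(t)=\sum_{w\in W_j}|\tau_w'(t)|\in(0,\infty].$$

This function is continuous into $(0,\infty]$. It is lower semicontinuous, and by (F2) the series converges uniformly near any point where it is finite.

**Lemma A.1.** Assume (B1) and (A2), and suppose that the minimal set is a Cantor set. Let $I$ be a gap and $H$ its stabilizer in $\Gamma$.

(a) Every element of $\Gamma$ is uniquely $\tau_v\eta$, where $\eta\in\!H$ and $v$ is chosen once for each gap in the orbit of $I$. Moreover, $|\tau_v'|\asymp|\tau_vI|$ on $I$.

(b) For all but finitely many $t\in I$, $\sum_{\eta\in H}|\eta'(t)|^s<\infty$ for every $s>0$, and all $P_j(t)$ are finite.

(c) For every $t\in I$, at most one $P_j(t)$ is infinite.

*Proof.* Choose $v$ as a shortest word carrying $I$ to the given gap. Its intermediate images are distinct gaps, so (F2) gives (a).

By minimality of $v$, at most half of the word of $\eta$ cancels in $\tau_v\eta$. Its first letter survives when $\eta\neq\mathrm{id}$. As $\sum_v|\tau_vI|\le1$,

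$$P_j(t)\le C\Big(1+\sum_{\eta\in H\cap W_j}|\eta'(t)|\Big).$$

The group $H\cap G$ fixes the endpoints of $I$ and has index at most 2 in $H$. If it is trivial, we are done. Otherwise let $\gamma$ generate it. The elements of $H$ are $\gamma^l$ and possibly $\iota\gamma^l$, for a fixed $\iota$. For large $|l|$, their first letter depends only on the sign of $l$.

By (A2), $\gamma$ has finitely many fixed points, all hyperbolic. If $t$ is not one of them, $(\gamma^l)'(t)$ decays exponentially as $l\to\pm\infty$. If it is, there is decay in one direction. This proves (b) and (c). ∎

**Lemma A.2.** Under Assumption B, (A2) holds, and the minimal set $\Lambda$ is a Cantor set of dimension $\delta\in(0,1)$. It meets each $D_j$, and only in its interior. There is a continuous $\phi>0$ on $\Lambda$ with

$$\sum_{i\ne j}|\tau_i'(t)|^\delta\phi(\tau_it)=\phi(t),\qquad t\in\Lambda\cap D_j. \tag{A.1}$$

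Let $U$ be a component of $D_j$, and put $U_w=\tau_wU$ for $w\in W_j^c$. On $U$ we have $|\tau_w'|\asymp|U_w|$ and $|\tau_w^{(r)}|\le C_r|U_w|$. For $0<\ell\le1$ and any arc $I$ of length at most $\ell$,

$$\#\{w:|U_w|>\ell\}\le C\ell^{-\delta}, \tag{A.2}$$

$$\sum_{w:\ |U_w|\le\ell,\ U_w\cap I\ne\emptyset}|U_w|\le C\ell. \tag{A.3}$$

*Proof.* To check (A2), conjugate so that the first and last letters of $w$ differ. A fixed point lies outside one of the two corresponding sets $D_i$. Applying (B3) to powers of $w$, or of its inverse, shows that the derivative is not 1.

The set $O=\mathbb T\setminus\bigcup_iD_i$ is open and nonempty. A nonempty word with last letter $i$ maps $O$ into $D_i$, so the images of $O$ under $\Gamma$ are pairwise disjoint. Hence $\Lambda$ is a Cantor set.

All but finitely many points of an orbit starting in $O$ lie in the closed set $\bigcup_j\tau_j(\bigcup_{i\ne j}D_i)$. Thus $\Lambda$ lies in this set too. It follows that $\tau_j$ exchanges $\Lambda\cap D_j$ and $\Lambda\setminus D_j$, and that $\Lambda\cap D_j$ is nonempty and interior to $D_j$.

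Define $T=\tau_j$ on $\Lambda\cap D_j$. The preimages of $t\in\Lambda\cap D_j$ are the points $\tau_it$, $i\ne j$. The map $T$ is open and is expanding by (B3).

Let $\Lambda'$ be a minimal nonempty closed set with $T^{-1}\Lambda'\subset\Lambda'$. Then $T^{-1}\Lambda'=\Lambda'$, so $\Lambda'$ is $\Gamma$-invariant and equals $\Lambda$. Every backward orbit is therefore dense, and $T$ is transitive. Now (F5) gives (A.1). It also shows that at most $C\ell^{-\delta}$ gaps are longer than $\ell$, since their left endpoints are $\ell$-separated.

Enlarge the $D_i$ to disjoint closed neighborhoods $D_i^+$ of the same form, and let $U^+\supset U$ be a component. By (B3) and (F2), the maps $\tau_w$, $w\in W_j^c$, have bounded distortion on $U^+$. The higher derivative bounds follow by repeatedly differentiating $\log|\tau_w'|$, a sum whose derivatives are geometrically bounded by (B3).

Choose an arc $J\subset U^+\cap O$. The arcs $\tau_wJ$ are disjoint, have lengths $\asymp|U_w|$, and lie within $C|U_w|$ of $U_w$. This gives (A.3).

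Next choose $t\in J$ as in Lemma A.1(b), in a gap $I_0$. If $\tau_w=\tau_v\eta$, then $|U_w|\asymp|\tau_vI_0|\,|\eta'(t)|$. The count in (A.2) is therefore at most $C\sum_\eta(\ell/|\eta'(t)|)^{-\delta}\le C\ell^{-\delta}$.

Finally, (A.1) gives $\sum_{w\in W_j^c,|w|=m}|\tau_w'(t)|^\delta\asymp1$ for $t\in\Lambda\cap D_j$. This sum has $(q-1)^m$ terms, so $\delta>0$. By (A.3), the corresponding sum with exponent 1 tends to zero, so $\delta<1$. ∎

The next lemma constructs large components whose sum is nearly invisible. It supplies both the Hölder threshold and the minimax lower bound.

**Lemma A.3.** Assume B and fix $j\in S$. There is a closed arc $J$, containing no critical point of $X_j$, with the following property. For every small $h$, there are smooth functions $\Phi_i$, $i\in S$, such that:

(a) $\|\Phi_i\|_{C^s}\le C_sh^{\delta-s}$ for $s=\delta$ and for every $s\ge1$.

(b) $\inf_{c'}\int_{X_j(J)}(\Phi_j-c')^2\ge c$.

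(c) The function $e=\sum_i\Phi_i\circ X_i$ satisfies $|e|\le Ch^\delta$. It is supported on at most $Ch^{-\delta}$ disjoint arcs in $\bigcup_iD_i$, each of length at most $Ch$, and it integrates to zero on each arc.

*Proof.* Choose distinct genes $i_0,j,j'$ and a point $t_*\in\Lambda$ in a component $U$ of $D_{i_0}$. Orbits from $O$ accumulate at $t_*$, so $U$ contains a closed arc $J$ whose images $J_w=\tau_wJ$ are pairwise disjoint.

For $w\in W_{i_0}^c$, put $a_w=|\tau_w'(t_*)|^\delta\phi(\tau_wt_*)$. Then $a_w\asymp|J_w|^\delta$. By (A.1), $a_w$ is the sum of the weights of the one-letter extensions of $w$.

Stop each word when $|U_w|\le h$ first holds. Let $\mathcal S$ and $\mathcal S'$ be the stopped words beginning with $j$ and $j'$, respectively. Their arcs have length $\asymp h$, and each set has total weight $\asymp1$. Each set therefore has at most $Ch^{-\delta}$ elements.

Let $\psi$ be supported in $J$ and let $w=j_1\cdots j_m$. Write $\psi_l=\psi\circ\tau_{j_1\cdots j_l}^{-1}$, with $\psi_0=\psi$. The function $\psi_{l-1}+\psi_l$ is $\tau_{j_l}$-invariant, and

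$$\sum_{l=1}^m(-1)^{l-1}(\psi_{l-1}+\psi_l)=\psi-(-1)^m\psi\circ\tau_w^{-1}. \tag{A.4}$$

Fix three nonzero smooth bumps with disjoint supports inside $J$. For $(v,w)\in\mathcal S\times\mathcal S'$, choose a linear combination $\psi^{vw}$ of them with

$$\int\psi^{vw}\circ\tau_v^{-1}=\int\psi^{vw}\circ\tau_w^{-1}=0.$$

Normalize it so that its coefficients lie in $[-1,1]$ and one equals $+1$. For one of the three bumps, the pairs whose coefficient on that bump is $+1$ carry at least a third of the total weight $\sum a_va_w$. Keep only these pairs.

For each retained pair, use $\psi^{vw}$ in (A.4) and subtract the identity for $w$ from that for $v$. Multiply by $a_va_w$ and sum over pairs. Collect the $\tau_i$-invariant terms into $u_i$.

In $\sum_iu_i$, the terms on $J$ cancel and only the terms on stopped arcs remain. This proves (c). On the support of the selected bump, $u_j$ is that bump times a coefficient bounded below. Off the three supports, $u_j$ vanishes on $J$. This proves (b).

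Let $z$ be a prefix of a stopped word. The terms on $J_z$ have total weight at most $Ca_z$, so their $r$th derivatives are bounded by $C_r|J_z|^{\delta-r}$. These arcs are disjoint and have length at least $ch$. We obtain (a) for $u_i$ when $s=\delta$ or $s$ is a positive integer, and then for all $s\ge1$ by interpolation.

Finally, $u_i$ is supported in $(\mathbb T\setminus D_i)\cup\tau_i(\mathbb T\setminus D_i)$, where $|X_i'|$ is bounded below. Thus $u_i=\Phi_i\circ X_i$, with the same bounds for $\Phi_i$. ∎

*Proof of Theorem 2.* The assertions about $\Lambda$ are in Lemma A.2.

If $\alpha>\delta$, then (A.2) gives $\sum_w|U_w|^\alpha<\infty$. The remainder (2.2) therefore tends to zero for $\alpha$-Hölder components. For a null decomposition, (2.1) shows that $f_j\circ X_j$ is constant on each component of $D_j$. So $f_j$ takes finitely many values on the range of $X_j$, and is constant there by continuity.

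Conversely, let $h\to0$ in Lemma A.3. By (a), a subsequence converges uniformly to $\delta$-Hölder functions. By (b) and (c), they form a nontrivial null decomposition. It is $\alpha$-Hölder for every $\alpha\le\delta$. ∎

*Proof of Theorem 1.* If the genes take turns, the open set outside $\bigcup_jD_j$ has disjoint images, as above. Hence not all orbits are dense. We prove that this last property implies Assumption B, and that density of all orbits implies the conclusions of (ii). Since B implies taking turns, Theorem 2 then completes the proof.

By (F4) and (A2), each point of the minimal set has some $\gamma\in G$ with $\gamma'>1$ there. Compactness gives $\theta>1$, $\epsilon>0$, and finitely many elements of $G$ such that, about every point of the minimal set, one of them has derivative at least $\theta$ on the $\epsilon$-ball.

*Case 1: The minimal set is a Cantor set $\Lambda$.* We first show that at most one $P_j(t)$ is infinite at each $t$. By Lemma A.1(c), we need only consider $t\in\Lambda$.

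Call $\gamma\in\Gamma$ a *$C$-zoom at $(t,r)$* if $r/C\le|\gamma'|\le Cr$ on the ball about $t$ of radius $1/(Cr)$. Compose the expanding elements along the orbit of $t$. Their inverses contract $\epsilon$-balls geometrically and so have bounded distortion. Thus, for a fixed $C_0$, a $C_0$-zoom exists at every $(t,r)\in\Lambda\times[1,\infty)$.

If $\gamma,\tilde\gamma$ are $C$-zooms at the same $(t,r)$, then $\tilde\gamma\gamma^{-1}$ belongs to a finite set depending only on $C$. Indeed, its absolute derivative lies in $[C^{-2},C^2]$ on a ball of radius $C^{-2}$ centered in $\Lambda$. By compactness, that ball contains the closure of a gap from a fixed finite list. The image of this gap has length bounded below, so there are finitely many possible images. Two such maps with the same image and orientation differ by an element of the cyclic stabilizer of an endpoint, with multiplier in $[C^{-4},C^4]$. There are finitely many of these.

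Take $C_0$-zooms $\gamma_m$ at $(t,2^m)$, with $\gamma_0=\mathrm{id}$. Consecutive ones differ by a word of length at most some fixed $M$, and their lengths tend to infinity. Their words therefore converge to an infinite word $\xi(t)$. The limit does not depend on the choice of zooms or on their constant.

If $\gamma$ is a zoom at $(\tau_it,r)$, then $\gamma\tau_i$ is a zoom at $(t,r)$ with a larger constant. Hence $\xi(\tau_it)$ is obtained from $\xi(t)$ by deleting an initial $i$ if there is one, and by prefixing $i$ otherwise.

Let $z$ be a prefix of $\xi(t)$. The first $\gamma_m$ beginning with $z$ has at most $M$ further letters, and $|z|\le Mm$. Consequently,

$$|\tau_z'(t)|\ge c\,2^{|z|/M}.$$

Suppose that $\xi(t)$ does not begin with $j$, and let $w\in W_j$. Then $\xi(\tau_wt)$ begins with the reversal of $w$, so $|\tau_w'(t)|\le C2^{-|w|/M}$. By (F2), all these maps have bounded distortion on one ball about $t$. The ball contains a point where $P_j$ is finite, by Lemma A.1(b). Thus $P_j(t)<\infty$, proving the claim.

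Now put $Q_j=1+\sum_{i\ne j}P_i$ and $R_j=P_j/Q_j$. By the claim, $R_j$ is continuous into $[0,\infty]$, and the closed sets $\{R_j\ge1\}$ are pairwise disjoint. The chain rule gives $P_j=|\tau_j'|\,Q_j\circ\tau_j$, whence

$$R_j\circ\tau_j=1/R_j.$$

Take for $D_j$ disjoint neighborhoods of the sets $\{R_j\ge1\}$, each a finite union of closed arcs. Then (B2) holds.

Each $P_j$ is finite, and hence bounded, on the compact set $\{R_j\le1\}$. Let $t\notin\operatorname{int}D_j$, and let $w\in W_j$ have last letter $i$. By induction, $R_i(\tau_wt)>1$. Therefore $Q_i(\tau_wt)\le M'$ for a fixed $M'$.

Write $Z_m=\sum_{w\in W_j,|w|\ge m}|\tau_w'(t)|$. Grouping words by their prefix of length $m$ gives $Z_m\le M'(Z_m-Z_{m+1})$. Thus $Z_m$ decays geometrically, uniformly in $t$. This proves (B3).

*Case 2: All orbits are dense.* Choose a smooth partition of unity $(\chi_i)$ and $\gamma_i\in G$ with $\gamma_i'\ge\theta$ on the support of $\chi_i$. Let $\gamma_*$ denote push-forward of densities, and put

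$$\mathcal L\rho=\sum_i\gamma_{i*}(\chi_i\rho).$$

This operator preserves positivity and integrals. For each $r\ge1$, differentiation and a change of variables give

$$\|(\mathcal L\rho)^{(r)}\|_{L^1}\le\theta^{-r}\|\rho^{(r)}\|_{L^1}+C_r\|\rho\|_{W^{r-1,1}}.$$

Interpolation and iteration yield $\|\mathcal L^m\rho\|_{W^{r,1}}\le C\beta^m\|\rho\|_{W^{r,1}}+C\|\rho\|_{L^1}$ with $\beta<1$. Since $W^{r,1}$ embeds compactly in $L^1$, the operator is power bounded with essential spectral radius below 1 (Hennion 1993).

Its Cesàro means therefore converge to a finite-rank projection $\Pi$ onto its fixed space, and $I-\mathcal L+\Pi$ is invertible. These operators agree for different $r$. Hence $\Pi$ preserves $C^\infty$, and $(I-\mathcal L)C^\infty=C^\infty\cap\ker\Pi$.

Let $\mathcal R$ be the space of sums $\sum_j\nu_j$, where $\nu_j=\rho_j-\tau_{j*}\rho_j$ and $\rho_j\in C^\infty$. Telescoping along words shows that $\mathcal R\supset(I-\mathcal L)C^\infty$.

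A linear functional vanishing on $\mathcal R$ thus factors through $\Pi$. As $\Pi$ has finite rank and contracts $L^1$, the functional is integration against a bounded function. This function is $\Gamma$-invariant, and so constant by (F4). Therefore $\mathcal R$ consists of all smooth functions of mean zero.

Write $g'=\sum_j\nu_j$ in this way. Since $\tau_{j*}\nu_j=-\nu_j$ and $\tau_j$ reverses orientation and has a fixed point, a primitive of $\nu_j$ is $\tau_j$-invariant. By (F1), $g=\sum_jf_j\circ X_j$ with smooth $f_j$.

For nonuniqueness, take $\rho=\Pi1$, a smooth probability density. Telescoping $0=\rho-\mathcal L\rho$ along the words of the $\gamma_i$ gives functions $\nu_j$ as above with $\sum_j\nu_j=0$. Since $\log|\tau_j'|\circ\tau_j=-\log|\tau_j'|$, the chain rule gives

$$\sum_j\int\nu_j\log|\tau_j'|=2\sum_i\int\chi_i\rho\log\gamma_i'>0.$$

So some $\nu_j$ is nonzero, and the primitives give a nontrivial null decomposition. ∎

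*Proof of Corollary 1.* For (i), subtract two candidate equations for a gene and apply Theorem 2 to a set of $2d$ genes containing their regulators. For (ii), apply Theorem 1(ii) to each $X_k'$. ∎

*Proof of Theorem 3.* Let $h=n^{-1/(2\varrho+3-\delta)}$, so that

$$r_n^2=h^{2(\varrho-\delta)}=(nh^{3+\delta})^{-1}.$$

*Lower bound.* Apply Lemma A.3 to $X^0$. Add $\zeta\Phi_i$ to $f_{ki}^0$ for $i\in S$, where $\zeta=c_1r_n$. For small $c_1$, part (a) keeps the component norms below $L$. Let $\tilde X$ solve the new system with $\tilde X(0)=X^0(0)$.

By part (c), $\mathcal E(t)=\int_0^te$ is supported on the same arcs as $e$, and $|\mathcal E|\le Ch^{1+\delta}$. In particular, $\|\mathcal E\|_{L^1}\le Ch^2$. The new vector field is uniformly Lipschitz and differs from the old one along $X^0$ by $\zeta e$ in coordinate $k$. Gronwall's inequality gives

$$|\tilde X(t)-X^0(t)|\le\zeta|\mathcal E(t)|+C\zeta h^2.$$

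The equations then give $\|\tilde X-X^0\|_{C^1}\le C\zeta$. Thus the new system belongs to $\Theta_n$ for large $n$.

At most $Cnh^{1-\delta}$ design points lie in the support of $\mathcal E$. The Kullback–Leibler divergence between the two data distributions is therefore at most

$$Cn\zeta^2(h^{3+\delta}+h^4)\le Cc_1^2.$$

Both ranges of gene $j$ contain $X_j^0(J)$ for large $n$. On that interval, part (b) separates the two components by $c\zeta$ in $L^2$ modulo constants. The two-point bound (Tsybakov 2009, Theorem 2.2) gives risk at least $cr_n^2$.

*Upper bound.* Trajectories in $\Theta_n$ are bounded in $C^{\varrho+1}$. The uniform risk bound for local polynomials (Tsybakov 2009, Theorem 1.8) and interpolation give

$$E\|\hat X-X\|_{C^1}^2\le C(\log n/n)^{2\varrho/(2\varrho+3)}=o(r_n^2). \tag{A.5}$$

We now condition on the even-numbered observations. Let $\tau_i$ denote the twin maps of $X^0$, and choose the sets $D_i^+$ inside $(0,1)$.

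For $t\notin\operatorname{int}D_i$, the derivative of $X_i^0$ is bounded away from zero at both $t$ and $\tau_it$. So, for large $n$, $\hat\tau_i$ is well defined and maps into $\operatorname{int}D_i$. It is bounded in $C^2$, is within $C/\log n$ of $\tau_i$ in $C^1$, and is injective on $\bigcup_{l\ne i}D_l^+$.

Fix a component $U$ of $D_j$. Telescoping with (B3) gives $|\hat\tau_wt-\tau_wt|\le C/\log n$ for $t\in U^+$ and $w\in W_j^c$. Hence

$$\big|\log|\hat\tau_w'(t)|-\log|\tau_w'(t)|\big|\le C|w|/\log n.$$

The estimated maps thus contract exponentially and have bounded distortion, uniformly in $n$. Their images of an arc in $U^+\cap O$ are disjoint: if two images meet, cancel their common last letter and repeat. Consequently (A.3) holds for $\hat U_w=\hat\tau_wU$, and likewise for all other components.

If $|\hat U_w|>h$, then $|w|\le C\log n$ and $|\hat U_w|\asymp|U_w|$. So (A.2) holds for the estimated arcs when $\ell\ge h$.

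Every word with $|\hat U_w|\le h$ has a shortest prefix with this property, and there are at most $Ch^{-\delta}$ such prefixes. By bounded distortion and (A.3) with $\ell=1$, the extensions of each have total length at most $Ch$. Therefore

$$\sum_{|\hat U_w|\le h}|\hat U_w|\le Ch^{1-\delta}. \tag{A.6}$$

Let $g=X_k'$ and $\tilde g=\mu_k+\sum_{i\in S}f_{ki}\circ\hat X_i$. Since $\sum_w|\hat U_w|\le C$, formula (2.1) holds for $\tilde g$ and the estimated maps. For $a,b\in U$, the error in an estimated increment is thus

$$\hat L_{ab}(g-\tilde g)+\hat L_{ab}(E\hat g-g)+\hat L_{ab}(\hat g-E\hat g).$$

The first term is at most $C\|g-\tilde g\|_{C^1}\le C\|\hat X-X\|_{C^1}$, because $\varrho\ge2$. It is controlled by (A.5).

On $\bigcup_iD_i$, the bias $E\hat g-g$ is $O(h^\varrho)$ and its derivative is $O(h^{\varrho-1})$. The Riemann sum errors, of orders $1/(nh^2)$ and $1/(nh^3)$, are smaller. Use the first bound for arcs longer than $h$ and the second for the others. By (A.2) and (A.6), the second term is $O(h^{\varrho-\delta})$.

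The third term has variance $\sigma^2\sum_i\hat L_{ab}(K_i)^2$. We bound the Euclidean norm of this weight vector by grouping words according to arc length.

First take $\ell<|\hat U_w|\le2\ell$, with $\ell=2^mh$ and $m\ge0$. By (A.3), only boundedly many of these words contribute to any one weight, and each contributes $O(1/(nh^2))$. By (A.2), at most $Cnh\ell^{-\delta}$ weights are affected. This group has norm at most $C(nh^3\ell^\delta)^{-1/2}$. Summing over $m$ gives $C(nh^{3+\delta})^{-1/2}$, since $\delta>0$.

For the remaining words, use $|K_i'|\le C/(nh^3)$. By (A.3), their combined contribution to each weight is $O(1/(nh^2))$. By (A.6), these contributions have absolute sum $O(h^{-1-\delta})$. Their squared norm is therefore $O(1/(nh^{3+\delta}))$.

Each increment thus has mean squared error $O(r_n^2)$, uniformly in $a,b$. Step III adds boundedly many increments, and its constant extension costs at most $C\|\hat X-X\|_\infty$. Integrating over levels completes the proof. ∎

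*Proof of Proposition 1.* For a fixed $w$, condition (A2) is open. By Baire's theorem, it suffices to prove that it is dense.

A violation traces a connected graph with $V$ distinct times as vertices and $E$ distinct relations $\tau_jt=s$ as edges, allowing loops. A tree, or a tree with one loop, carries no nonempty closed word of even length. Hence either $E\ge V+1$, or $E=V$ and the graph has one cycle that is not a loop. In the latter case, the multiplier around the cycle has modulus 1, which is a further equation. Either way, $V$ unknown times satisfy at least $V+1$ equations.

The perturbation conjugates $\tau_j$ by $\mathrm{id}+b_j$. Edges with the same label have no common vertex. Varying the values and derivatives of $b_j$ at the vertices therefore varies all these equations independently. Trigonometric polynomials of degree $|w|$ suffice for these variations.

By Sard's theorem, almost every small perturbation of this form leaves no solution. There are only finitely many graph types for $w$, so density follows. ∎

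*Proof of Proposition 2.* Let $\mathcal K$ be the set of periodic $X$ with $X(0)=X^*(0)$ and $\operatorname{Lip}(X_k-X_k^*)\le\epsilon$ for all $k$. It is convex and compact in the uniform norm.

For small $\epsilon$, the twin map $\tau_j$ of $X\in\mathcal K$ is defined on $\mathbb T\setminus\operatorname{int}D_j$ as in Step I. It is injective and depends continuously on $X$. Its values lie in a fixed compact subset of $\operatorname{int}D_j$ avoiding the critical points of all the $X_i^*$.

Fix $k$, and take a smooth partition of unity $(\chi_j)_{j\in S_k}$ with $\operatorname{supp}\chi_j\cap D_j=\emptyset$. For a nonempty word in the letters $S_k$, put

$$\psi_w=2^{1-|w|}(\chi_{j_1}X_k^{*\prime})\circ\tau_w^{-1},$$

extended by zero. Words of equal length give disjoint supports. Hence $e_k=(-1)^{m-1}\sum_{|w|=m}\psi_w$ satisfies $\|e_k\|_\infty\le C2^{-m}$.

Write $\bar e_k$ for its mean. For a fixed large $m$, the map $X_k\mapsto X_k^*+\int_0^t(e_k-\bar e_k)$ sends $\mathcal K$ continuously into itself. Schauder's theorem gives a fixed point $X$.

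This fixed point is $C^1$. If it is $C^r$, then so are the twin maps just defined and $e_k$, and $X$ is $C^{r+1}$. Thus $X$ is smooth. Near the critical points of $X_k^*$, the difference $X_k'-X_k^{*\prime}$ is a small constant, so $X_k$ is one-peak. Condition (B2) persists. So does (B3), because it follows from strict contraction by all admissible words of one fixed length.

Each nonempty word has two one-letter extensions in $S_k$. Telescoping therefore gives

$$X_k'=X_k^{*\prime}+e_k-\bar e_k=-\bar e_k+\sum_{1\le|w|\le m}(-1)^{|w|-1}\big(\psi_w+\psi_w\circ\tau_{j_{|w|}}\big).$$

By (F1), each summand is a smooth function of one gene in $S_k$. ∎
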